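\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Xb}{\mathbb X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Cdet}{\mathcal C_{\mathrm{det}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Contextual Bandits and the Randomness Required\\ for Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stationary contextual bandits with finitely many actions, Blanchard, Hanneke and Jaillet proved that universal consistency is achievable under the same context processes as in supervised learning, and that one rule achieves it under all of them. Their rule is randomized, and we determine how much of its randomness can be removed. We construct a single learnable context process under which no deterministic rule is universally consistent, even when the law of the process is known, there are two actions, and the rewards are noiseless. For deterministic learners, partial feedback therefore does shrink the class of learnable processes. The same holds with any bounded number of random bits. This lower bound is sharp: every unbounded supply of bits, however slowly it grows, suffices for an optimistically universal rule. We also show that each process whose limiting frequencies form a continuous submeasure can be learned deterministically, although no deterministic rule learns all such processes. Lastly, an optimistically universal rule with regret $O(T^\alpha)$ on one trivial instance needs $(1-\alpha-o(1))\log_2T$ bits for infinitely many $T$, and the constant $1-\alpha$ is optimal.
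\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, chooses an action, and observes the reward of that action alone. To discover good actions it must sometimes try actions that it believes to be bad, and it may schedule these experiments either deterministically or at random. A common view is that the choice matters only against an adversary. With stationary rewards and no contexts, deterministic schedules are consistent \cite{robbins} and can have logarithmic regret \cite{ucb}, whereas adversarial rewards call for randomization \cite{exp3}. We show that this view fails in universal learning: randomization can be indispensable even though the reward is a fixed noiseless function and the contexts have a known law.

\subsection{Optimistically universal learning}

A rule is \emph{universally consistent} under a context process if its average regret vanishes for every reward mechanism. It is \emph{optimistically universal} if it is universally consistent under every process under which some rule is. Hanneke \cite{hanneke} introduced this framework for supervised learning, together with two classes of processes $\Cc_1\subset\Cc_2$. The smaller class already contains all stationary processes. Blanchard \cite{blanchard} proved that $\Cc_2$ is the learnable class for noiseless online classification, and that a deterministic nearest neighbor rule is optimistically universal.

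\subsection{Partial feedback and randomization}

Yang and Zhu \cite{yangzhu} obtained consistency for i.i.d.\ contexts and continuous rewards by randomized allocation. Blanchard, Hanneke and Jaillet \cite{bhj} removed both assumptions. For finitely many actions and stationary rewards, they showed that the learnable class is again $\Cc_2$, so that bandit feedback costs nothing in generality. Their optimistically universal rule chooses between \emph{generalization} across contexts and \emph{personalization} to contexts that recur. It bases this choice on randomly selected contexts and draws new randomness throughout. In a sequel \cite{bhj2}, the same authors proved that on uncountable Polish spaces, time-varying rewards shrink the learnable class and preclude optimistic universality.

The value of randomization has been studied in other bandit models. Filmus, Hanneke, Mehalel and Moran \cite{filmus} showed that for realizable classification with bandit feedback and $K$ labels, determinism can increase the optimal mistake bound by a factor $\tilde\Theta(K)$ and no more. Learnability is thus unaffected there. Hanneke and Yang \cite{hannekeyang} considered both deterministic and randomized learners for structured reward classes on general sets of arms. Bubeck, Li, Peres and Sellke \cite{blps} used a short seed in place of a long random string against oblivious adversaries over a fixed horizon. We know of no earlier result on the randomness needed for universal consistency of contextual bandits.

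\subsection{Summary of the present work}

We keep the setting of \cite{bhj}, with finitely many actions and bounded stationary rewards, and allow the learner $b(T)$ random bits during the first $T$ rounds.

\subsubsection{Bounded randomness}
Our main result is an explicit process in $\Cc_2$ under which no rule with bounded $b$ is universally consistent. The process is fixed before the rule is chosen. Its contexts have atomless laws and keep bringing fresh randomness, so one might expect the learner to use them in place of a random number generator, as in the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{dww}. The example shows that it cannot.

No such example exists in $\Cc_1$: we prove that every $\Cc_1$ process admits a deterministic universally consistent rule. That rule must depend on the process, since no deterministic rule works for all of $\Cc_1$.

\subsubsection{Unbounded randomness}
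Whenever $b(T)\to\infty$, we construct one rule that is universally consistent under every $\Cc_2$ process. On uncountable Polish spaces, the theorem of \cite{bhj} therefore survives a restriction to $b(T)$ bits if and only if $b$ is unbounded. A small budget does slow down convergence, and we find the exact exponent of this tradeoff on an instance with constant rewards.

\subsection{Overview of probability-theoretic contributions}

Our counterexample has two features. First, one coordinate of each context encodes the earlier contexts. A stationary reward function can then simulate a deterministic learner and place high rewards where the learner will not look. Second, that coordinate has been constant up to the time when it is used, so that with probability one half the learner has never met the region with high rewards. A reverse martingale argument shows that the process nevertheless belongs to $\Cc_2$. The use of a safe action, an uncertain action and repeated contexts is borrowed from \cite{bhj2}, where the rewards change with time.

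For the positive result on $\Cc_1$, we prove that such a process has sparse subsamples that are representative for all bounded measurable functions, including those chosen after the sampling pattern. The proof is modeled on the idea behind Bourgain's entropy criterion \cite{bourgain}, that continuity of a maximal operator forces entropy bounds.

\subsection{Overview of algorithmic techniques}

With few bits, the same sampling pattern must serve for a very long time, and the environment can defeat each possible pattern in turn. Our rule is designed so that a pattern has to be accurate on only a few occasions, none of which depends on the pattern. Two devices make this possible.
\begin{enumerate}
\item The inspection rate is raised only after errors have been observed on a fixed fraction of all rounds. A misleading sample cannot produce such evidence when errors are rare. This device resembles the multi-level sampling plans of Lieberman and Solomon \cite{lieberman}.
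\item Reward noise can produce such evidence. However, noise on repeated contexts also yields unbiased bits by von Neumann's method \cite{vonneumann}, and we use these bits to renew the pattern.
\end{enumerate}
From \cite{bhj} we take the division into generalization and personalization, and the description of $\Cc_2$ through distinct contexts.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} contains the definitions and main results, and Section~\ref{sec:tools} the tools. Bounded budgets are treated in Section~\ref{sec:bounded} and unbounded budgets in Section~\ref{sec:unbounded}. Section~\ref{sec:tradeoff} relates the budget to the regret.

\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Formal setup}

The context space $\Xc$ is Polish and the actions are $1,\dots,K$, with $2\le K<\infty$. The contexts form a stochastic process $\Xb=(X_t)_{t\ge1}$. A \emph{reward mechanism} is a Markov kernel $P_{r\mid a,x}$ with values in $[0,1]$. Given $\Xb$, the potential rewards $r_t(a)$ are independent with laws $P_{r\mid a,X_t}$. We write $\bar r(a,x)$ for the mean reward, $\bar r(x)\in[0,1]^K$ for the vector of means, and $\|\cdot\|$ for the maximum norm. Let $U_1,U_2,\dots$ be fair bits, independent of each other and of all these variables.

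\begin{definition}[Learning rule with a budget]
A \emph{budget} is a nondecreasing function $b:\N\to\N\cup\{0\}$. A \emph{rule with budget $b$} is a sequence of measurable functions $f_t$. At time $t$ it plays
\[
\hat a_t=f_t(X_1,\dots,X_t,\ r_1,\dots,r_{t-1},\ U_1,\dots,U_{b(t)})
\]
and observes $r_t=r_t(\hat a_t)$. The rule is \emph{deterministic} if $b=0$.
\end{definition}

\begin{definition}[Universal consistency]
Let $\Reg_T=\sum_{t\le T}\big(\max_a\bar r(a,X_t)-\bar r(\hat a_t,X_t)\big)$. A rule is \emph{universally consistent} under $\Xb$ if, for every reward mechanism, $\Reg_T=o(T)$ almost surely.
\end{definition}

By Azuma's inequality, this is equivalent to the definition in \cite{bhj}, which compares realized rewards with those of every measurable policy.

Let $\Cc(b)$ be the class of processes under which some rule with budget $b$ is universally consistent. The rule may depend on the law of the process. A rule with budget $b$ is \emph{optimistically universal for $b$} if it is universally consistent under every process in $\Cc(b)$. We put $\Cdet=\Cc(0)$. If $b$ is bounded, then $\Cc(b)=\Cdet$, because each value of the bits has positive probability.

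\subsection{Two classes of stochastic processes}

Following \cite{hanneke}, we write $\Xb\in\Cc_1$ if for all measurable sets $A_k\downarrow\emptyset$,
\[
\lim_{k\to\infty}\E\Big[\limsup_{T\to\infty}\frac1T\sum_{t\le T}\one_{A_k}(X_t)\Big]=0 .
\]
We write $\Xb\in\Cc_2$ if, for every sequence of disjoint measurable sets, the number of these sets visited by time $T$ is almost surely $o(T)$.

We use two results of \cite{bhj}. By its Theorem 4.1, $\Xb\in\Cc_2$ is necessary for universal consistency, even with unlimited randomness. By its Proposition 3.2, $\Xb\in\Cc_2$ if and only if for all measurable $A_k\downarrow\emptyset$,
\begin{equation}\label{eq:c2}
\lim_{k\to\infty}\E\Big[\limsup_{T\to\infty}\frac{|\{X_1,\dots,X_T\}\cap A_k|}{T}\Big]=0,
\end{equation}
where repeated contexts are counted once.

\subsection{Main results}

The lower bounds use only the following noiseless rewards, indexed by Borel sets $S\subset\Xc$:
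\[
r_S(1,x)=\tfrac12,\qquad r_S(a,x)=\one_S(x)\quad(a\ge2).
\]

\begin{theorem}[Randomization is necessary]\label{thm:lower}
Let $\Xc$ be uncountable. There is a process $\Xb\in\Cc_2$ with the following property. For every rule with a bounded budget, there is a Borel set $S$ such that under $\Xb$ and $r_S$,
\[
\limsup_{T\to\infty}\frac{\E[\Reg_T]}{T}>0 .
\]
In particular, $\Cdet\subsetneq\Cc_2$.
\end{theorem}

With full feedback, learning $r_S$ is noiseless binary classification, which the deterministic rule of \cite{blanchard} solves under every $\Cc_2$ process. The obstruction is therefore due to partial feedback. The next result shows that Theorem~\ref{thm:lower} extends to no other budget.

\begin{theorem}[Every unbounded budget suffices]\label{thm:upper}
For every unbounded budget $b$, there is a rule with budget $b$ that is universally consistent under every $\Xb\in\Cc_2$.
\end{theorem}

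\begin{theorem}[Known $\Cc_1$ processes]\label{thm:c1}
Every $\Xb\in\Cc_1$ admits a deterministic universally consistent rule.
\end{theorem}

For the last result, let $\Xc$ be uncountable and fix an atomless probability measure $\mu$ on it. Let $R(T)$ be the value of $\E[\Reg_T]$ when the contexts are i.i.d.\ with law $\mu$ and the rewards are $r_\emptyset$.

\begin{theorem}[Unknown $\Cc_1$ processes]\label{thm:tradeoff}
\leavevmode
\begin{enumerate}
\item If a rule with budget $b$ is universally consistent under every $\Cc_1$ process, then $b$ is unbounded and
\[
\sum_{w\ge1}2^{\,b(2^w)-w}R(2^w)=\infty .
\]
In particular, $R(T)=O(T^\alpha)$ implies $\limsup_T b(T)/\log_2T\ge1-\alpha$.
\item For each $\alpha\in(0,1)$, some rule with budget $(1-\alpha+o(1))\log_2T$ is universally consistent under every $\Cc_2$ process and has $R(T)=O(T^\alpha)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} collects the consequences. Its first column and the strictness of $\Cc_1\subset\Cdet$ follow from Section~\ref{sec:ucb}. We do not give an intrinsic description of $\Cdet$.

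\begin{table}[ht]
\centering
\caption{Learnable processes and existence of optimistically universal (OU) rules.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & $\Xc$ countable & $\Xc$ uncountable\\ \hline
Bounded budget & $\Cc_2$; OU rule exists & $\Cc_1\subsetneq\Cdet\subsetneq\Cc_2$; no OU rule\\ \hline
Unbounded budget & $\Cc_2$; OU rule exists & $\Cc_2$; OU rule exists\\ \hline
\end{tabular}
\end{table}

\section{Base ingredients}\label{sec:tools}

We divide time into \emph{windows} $W_w=\{2^w,\dots,2^{w+1}-1\}$, $w\ge1$. The action at time $1$ is immaterial. Consistency means that the regret in $W_w$ is almost surely $o(2^w)$. Let $D_w$ be the set of distinct contexts in $W_w$, and let
\[
\phi_w(F)=2^{-w}\sum_{t\in W_w}F(X_t).
\]

\subsection{Approximation by step functions}

Fix a countable base of $\Xc$, and let $\Pc_m$ be the partition generated by its first $\lfloor\log_2m\rfloor$ sets, so that $|\Pc_m|\le m$. A \emph{step function} is a map $g:\Xc\to[0,1]^K$ that is constant on the cells of some $\Pc_m$. The following is a form of the density results used in \cite{hanneke,bhj}.

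\begin{lemma}\label{lem:approx}
Fix a reward mechanism. With infima taken over step functions, almost surely,
\begin{align*}
\inf_g\limsup_w\phi_w(\|\bar r-g\|)&=0\quad\text{if }\Xb\in\Cc_1,\\
\inf_g\limsup_w2^{-w}\sum_{x\in D_w}\|\bar r(x)-g(x)\|&=0\quad\text{if }\Xb\in\Cc_2 .
\end{align*}
\end{lemma}

\begin{proof}
In either case, let $Q(F)$ be the expected limsup with $|F|$ in place of $\|\bar r-g\|$. This is a monotone seminorm on bounded measurable functions. By the definition of $\Cc_1$, or by \eqref{eq:c2}, $Q(\one_{A_k})\to0$ whenever $A_k\downarrow\emptyset$. Hence the sets that can be approximated in $Q$ by finite unions of cells form a monotone class, which must contain all Borel sets. Approximating each coordinate of $\bar r$ uniformly by simple functions gives $\inf_gQ(\|\bar r-g\|)=0$, and the claim follows.
\end{proof}

\subsection{Uniform subsampling of $\Cc_1$ processes}

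Let $\nu=\sum_{t\ge1}2^{-t}\,\mathrm{Law}(X_t)$.

\begin{lemma}\label{lem:max}
Let $\Xb\in\Cc_1$ and $\gamma>0$. There is $\delta>0$ such that $\E[\sup_w\phi_w(F)]\le\gamma$ for every measurable $F:\Xc\to[0,1]$ with $\nu(F)\le\delta$.
\end{lemma}

\begin{proof}
It suffices to show that $\E[\sup_w\phi_w(F_n)]\to0$ whenever $\nu(F_n)\le4^{-n}$. The sets $B_n=\bigcup_{l\ge n}\{F_l>2^{-l}\}$ decrease to a $\nu$-null set, which is almost surely never visited. Thus, almost surely, $\phi_w(\one_{B_n})\downarrow0$ for each $w$, and also $\limsup_w\phi_w(\one_{B_n})\downarrow0$ because $\Xb\in\Cc_1$. By monotonicity in $n$, these two facts give $\sup_w\phi_w(\one_{B_n})\to0$. We conclude from $F_n\le2^{-n}+\one_{B_n}$ and dominated convergence.
\end{proof}

For an integer $q\ge 1$ and a residue $i$ modulo $q$, put $\psi_{w,i}(F)=2^{-w}\sum_{t\in W_w,\,t\equiv i}F(X_t)$. In the next statement the function $F$ may depend on the sampling pattern $\sigma$.

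\begin{proposition}\label{prop:uniform}
Let $\Xb\in\Cc_1$, $q\ge1$ and $\epsilon>0$. There is an integer $L$ with the following property. Let $J\subset\N$ be finite, let $I\subset J$ be an $\Xb$-measurable set with $|I|\le L$, and let $\sigma=(\sigma_w)_{w\in J}$ be independent uniform residues modulo $q$, independent of $\Xb$. Then
\[
\E_\sigma\sup_F\E_{\Xb}|\Delta(\sigma,F)|\le\epsilon,\qquad\text{where}\quad
\Delta(\sigma,F)=\frac1L\sum_{w\in I}\big(q\,\psi_{w,\sigma_w}(F)-\phi_w(F)\big)
\]
and the supremum is over measurable $F:\Xc\to[0,1]$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$, take $\delta$ from Lemma~\ref{lem:max}, and let $n\ge(\gamma\delta)^{-2}$ be an integer. For each of the finitely many values of $\sigma$, choose $F_\sigma$ within $\gamma$ of the supremum. Given $\Xb$, let $\mathcal V$ be the finite family of $[0,1]$-valued functions $v_{w,i}(\sigma)=\psi_{w,i}(F_\sigma)$, $w\in J$. Its Rademacher average is
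\[
\mathcal R=\E\Big[\max_{v\in\mathcal V}\Big|\frac1n\sum_{l\le n}\varepsilon_lv(\sigma^l)\Big|\ \Big|\ \Xb\Big],
\]
where the $\sigma^l$ are independent copies of $\sigma$ and the $\varepsilon_l$ are independent signs. The random function $G=\frac1n\sum_l\varepsilon_lF_{\sigma^l}$ is independent of $\Xb$ and satisfies $\E[\nu(|G|)]\le n^{-1/2}$. The maximum above is at most $\sup_w\phi_w(|G|)$. Lemma~\ref{lem:max} and Markov's inequality therefore give
\[
\E[\mathcal R]\le\gamma+\frac1{\delta\sqrt n}\le2\gamma .
\]

Now fix $\Xb$. By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{lt},
\[
\E\max_{v,v'\in\mathcal V}\Big|\E_\sigma|v-v'|-\frac1n\sum_{l\le n}|v(\sigma^l)-v'(\sigma^l)|\Big|\le8\mathcal R .
\]
Fix a sample $\sigma^1,\dots,\sigma^n$ for which this maximum is at most $8\mathcal R$, and group the functions $v$ according to the vector $(\lfloor v(\sigma^l)/\gamma\rfloor)_{l\le n}$. There are at most $N=(1+1/\gamma)^n$ groups, each of diameter at most $\gamma+8\mathcal R$ in $L^1(\sigma)$. We have
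\[
\Delta(\sigma,F_\sigma)=\frac1L\sum_{w\in I}\sum_{i}\big(q\one[\sigma_w=i]-1\big)v_{w,i}(\sigma).
\]
Replacing each $v_{w,i}$ by a representative of its group changes this by at most $q^2(\gamma+8\mathcal R)$ in $L^1(\sigma)$. The new expression is a sum of at most $Nq$ terms, one for each group and residue. Each term is a representative, bounded by $1$, multiplied by $L^{-1}\sum_{w\in I'}(q\one[\sigma_w=i]-1)$ for some $I'\subset I$ that does not depend on $\sigma$. The second factor has second moment at most $q/L$. Altogether,
\[
\E_\sigma\sup_F\E_{\Xb}|\Delta(\sigma,F)|\le\gamma+17q^2\gamma+Nq^{3/2}L^{-1/2}.
\]
Choose $\gamma$ small and then $L$ large. Neither choice depends on $J$ or $I$.
\end{proof}

\subsection{Deterministic personalization}\label{sec:ucb}

The algorithm UCB1 is deterministic. In $m$ rounds of a stochastic bandit with rewards in $[0,1]$, it plays an action with gap $\Delta$ at most $8\Delta^{-2}\ln m+1+\pi^2/3$ times in expectation \cite[proof of Theorem 1]{ucb}. Its expected regret is therefore at most $Cm^{2/3}$, where $C$ depends only on $K$.

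\begin{lemma}\label{lem:ucb}
Run UCB1 on independent stochastic bandits indexed by $x$, each for a fixed number of rounds that is at most $n_x$, where $\sum_xn_x\le n$. With probability at least $1-Cn^{-1/6}$, the total regret is at most $C\sum_xn_x^{2/3}+n^{11/12}$.
\end{lemma}

\begin{proof}
The regret on bandit $x$ lies in $[0,n_x]$ and has mean at most $Cn_x^{2/3}$, so its variance is at most $Cn_x^{5/3}$. The total variance is at most $Cn^{5/3}$, and Chebyshev's inequality applies.
\end{proof}

Consider the rule that runs a separate UCB1 for each window and each context. By Lemma~\ref{lem:ucb} and the Borel--Cantelli lemma, its regret in $W_w$ is almost surely at most $C|D_w|^{1/3}2^{2w/3}+o(2^w)$. It is thus universally consistent whenever $|D_w|=o(2^w)$ almost surely. This covers every $\Cc_2$ process on a countable space. It also covers the sequence $X_t=x_{\lfloor\sqrt t\rfloor}$ with distinct points $x_1,x_2,\dots$, which is not in $\Cc_1$.

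\subsection{Sampling with few bits}

Let $\rho_k=2^{-\lceil\log_2k\rceil}$, so that $1/(2k)<\rho_k\le1/k$. For $k\le j$, a \emph{mask of order $j$ and level $k$} is a random sequence $(\xi_l)_{l\ge1}$ of period $j^{26}$ whose first $j^{26}$ terms are independent Bernoulli variables with mean $\rho_k$. It can be generated from $j^{27}$ fair bits, and from none if $j=1$. We make no attempt to optimize the exponents.

\begin{lemma}\label{lem:mask}
Let $\xi$ be a mask of order $j$ and level $k$.
\begin{enumerate}
\item Let $N\ge j^{26}$. Fix distinct $l_1,\dots,l_m\in\{1,\dots,N\}$ and numbers $e_1,\dots,e_m\in[-1,1]$. With probability at least $1-128j^{-3}$,
\[
\max_{s\le m}\Big|\sum_{i\le s}\Big(\frac{\xi_{l_i}}{\rho_k}-1\Big)e_i\Big|\le j^{-7}N .
\]
\item With probability at least $1-2j^{-25}$, we have $\sum_{l\le m}\xi_l\le2m/k+j^{26}$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
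Write $q=j^{26}$, $\rho=\rho_k$ and $\gamma=j^{-7}$. Each residue class modulo $q$ contains at most $2N/q$ of the indices. Every partial sum therefore has variance at most $4N^2/(\rho q)$, and exceeds $\gamma N/2$ in absolute value with probability at most $16/(\rho\gamma^2q)$. Apply this to the multiples $s$ of $h=\lceil\rho\gamma N/2\rceil$, of which there are at most $2/(\rho\gamma)$. Any partial sum differs from one of these, or from $0$, by at most $(h-1)/\rho\le\gamma N/2$. The total failure probability is at most $32/(\rho^2\gamma^3q)\le128j^{-3}$.

For the second claim, Chebyshev's inequality shows that a period contains more than $2\rho q$ ones with probability at most $1/(\rho q)$.
\end{proof}

We now describe a subroutine, the \emph{controller}, which decides which members of a stream of items to inspect. Fix an infinite set of \emph{scheduled} windows, and let $s(w)$ be the number of them among $W_1,\dots,W_w$.

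The controller has a \emph{level} $k\ge1$, initially $1$. The level rises by one at the start of each scheduled window, and descends according to the rule given below. Every change of level starts a new \emph{phase}. The $j$th phase, whose level $k$ is at most $j$, uses a mask of order $j$ and level $k$ made from fresh bits. A \emph{segment} is a nonempty intersection of a phase with a window. At most $2s(w)+1\le2w+1$ phases start by the end of $W_w$. The segments of $W_w$ have distinct levels, all at most $s(w)+1\le w+1$.

Items \emph{open} one after another and are numbered $1,2,\dots$ afresh in each segment. At most $N_w$ items open in $W_w$, where $N_w$ is a known number. An item may \emph{close} in the same round or in a later round of its segment, and then has a value in $[0,1]$. At most one item closes per round. Item $l$ is \emph{inspected} if $\xi_l=1$, and only then is its value observed. The \emph{mass} of a segment is the total value of the items closed so far, and the \emph{inspected mass} is the same sum over inspected items. Finally, for each $k$ the controller observes a signal called \emph{permit $k$}, which is on or off at the end of each round.

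\begin{quote}
\textbf{Descent rule.} At the end of a round in $W_w$, the level descends from $k\ge2$ to $k-1$ if permit $k$ is on and the inspected mass of the current segment is at least $\rho_kk^{-6}N_w/2$.
\end{quote}

We require the stream to be oblivious in the following sense. Once the first round and the level of a phase are given, its items, values and permits, computed as if the phase never ended, are determined by background variables independent of the controller's bits.

\begin{lemma}\label{lem:controller}
Suppose that $N_w\ge2^{w/2}$ for large $w$. The following hold almost surely.
\begin{enumerate}
\item With finitely many exceptions, a phase of level $k\ge2$ ends no later than the first round at which permit $k$ is on and its current segment has mass at least $k^{-6}N_w$.
\item If there are only finitely many descents from each level, then the lowest level $\kappa_w$ in $W_w$ tends to infinity, and $o(N_w)$ items are inspected in $W_w$.
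\end{enumerate}
\end{lemma}

\begin{proof}
For phase $j$, condition on the background variables and on the earlier masks. The round in the first claim is then fixed, if it exists, and so are the items closed by that round. Its window satisfies $j\le2w+1$, so $N_w\ge j^{26}$ when $j$ is large. By Lemma~\ref{lem:mask}, except with probability $128j^{-3}$, the inspected mass at that round is at least
\[
\rho_k(k^{-6}-j^{-7})N_w\ge\rho_kk^{-6}N_w/2 .
\]
The first claim follows from the Borel--Cantelli lemma.

In the second claim, $\kappa_w\to\infty$ because the level rises infinitely often. All but finitely many masks satisfy the second conclusion of Lemma~\ref{lem:mask}. For large $w$, the number of inspections is therefore at most $2N_w/\kappa_w+(w+1)(2w+1)^{26}$.
\end{proof}

\section{Bounded randomness}\label{sec:bounded}

\subsection{A process that requires randomization}

Equip $\Omega=\{0,1\}^{\N}$ with the fair coin measure, and let $\lambda$ be the product measure on $\Omega^{\N}$. All uncountable Polish spaces are Borel isomorphic, and our definitions involve only the Borel structure. We may therefore take
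\[
\Xc=\{0,1,2,\dots\}\times\Omega^{\N}.
\]
We call the first component of a context its \emph{label}.

Let $p(w)$ be the exponent of the largest power of $2$ dividing $w$. Then $2^{p(w)}\le w$, and each nonnegative integer equals $p(w)$ for infinitely many $w$. Split $W_w$ into $J_w=2^{w-p(w)}\ge2$ consecutive \emph{runs} of length $2^{p(w)}$, indexed by $j=0,\dots,J_w-1$. Let $\langle j\rangle$ be the expansion of $j$ with $w-p(w)$ binary digits.

Take independent uniform elements of $\Omega$, denoted by $\theta_l$ for $l\ge1$ and by $\zeta_{w,j,l}$ for $0\le j<J_w$ and $1\le l<w$. Form the finite list consisting of $\theta_1,\dots,\theta_w$ and all the variables $\zeta$ of the runs preceding $(w,j)$. Let $\Gamma_{w,j}\in\Omega$ be obtained by interleaving the digits of this list. Thus $\Gamma_{w,j}$ is uniform and determines the list. Define
\[
Z_{w,j}=\big(\zeta_{w,j,1},\dots,\zeta_{w,j,w-1},\ \langle j\rangle\Gamma_{w,j},\ \theta_{w+1},\theta_{w+2},\dots\big),
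\]
where the $w$th coordinate is a concatenation. Throughout run $(w,j)$, we set
\[
X_t=(p(w),Z_{w,j}).
\]
Let $X_1$ be any fixed context with label $0$.

\begin{lemma}\label{lem:inC2}
This process belongs to $\Cc_2$.
\end{lemma}

\begin{proof}
We first show that for every Borel set $B\subset\Omega^{\N}$,
\begin{equation}\label{eq:lln}
\frac1{J_w}\sum_{j<J_w}\one_B(Z_{w,j})\longrightarrow\lambda(B)\quad\text{almost surely.}
\end{equation}
Let $h_w$ be obtained from $\one_B$ by integrating out the first $w-1$ coordinates. Under $\lambda$, the sequence $(h_w)$ is a bounded reverse martingale. Since $h_{w+1}(Z_{w,j})=h_{w+1}(\theta)$, the average in \eqref{eq:lln} equals
\[
\frac1{J_w}\sum_j(\one_B-h_w)(Z_{w,j})+\frac1{J_w}\sum_j(h_w-h_{w+1})(Z_{w,j})+h_{w+1}(\theta).
\]
In the first average, each term has mean zero given $\theta$ and the variables of earlier runs. Its second moment is thus at most $1/J_w\le w2^{-w}$.

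For the second average, observe that $Z_{w,j}$ has law $\lambda$ when $j$ is drawn uniformly and independently. Indeed, $\Gamma_{w,j}$ is independent of $\theta_{w+1},\theta_{w+2},\dots$ and of the variables $\zeta_{w,j,l}$. By Jensen's inequality, the second moment of this average is at most $\|h_w-h_{w+1}\|_{L^2(\lambda)}^2$. These numbers are summable, by orthogonality of reverse martingale differences.

Both averages therefore tend to zero almost surely. Finally, $h_{w+1}(\theta)\to\lambda(B)$ by reverse martingale convergence and Kolmogorov's zero-one law. This proves \eqref{eq:lln}.

Now let $A_1,A_2,\dots\subset\Xc$ be disjoint and measurable, and fix $P\ge1$. Choose $k_0$ so large that
\[
B=\{z:(p,z)\in A_k\text{ for some }p\le P\text{ and }k>k_0\}
\]
has $\lambda(B)<2^{-P}$. If $p(w)>P$, then $W_w$ contains at most $2^{w-P}$ distinct contexts. If $p(w)\le P$ and $w$ is large, then by \eqref{eq:lln} it visits at most $2^{w-P}$ of the sets $A_k$ with $k>k_0$. Almost surely, at most $2^{1-P}T+O(1)$ sets are thus visited by time $T$. Since $P$ is arbitrary, $\Xb\in\Cc_2$.
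\end{proof}

We shall use two further properties, both immediate from the construction.
\begin{itemize}
\item[(P1)] For each $w$ there is a Borel map $H_w$ from $\Omega^{\N}$ to finite sequences of contexts such that $H_w(Z_{w,j})$ is the sequence of all contexts preceding run $(w,j)$. Indeed, coordinate $w$ reveals $j$, $\theta_1,\dots,\theta_w$ and all earlier variables $\zeta$, while the later coordinates reveal the rest of $\theta$.
\item[(P2)] Every context in $W_1,\dots,W_{w-1}$ has $w$th coordinate $\theta_w$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Regret is nonnegative, and each value of finitely many bits has positive probability. It is therefore enough to treat a deterministic rule $f$. Suppose for a contradiction that $\E[\Reg_T]=o(T)$ under every reward $r_S$.

We construct labels $p_i$, window indices $w_i$ with $p(w_i)=p_i$, and Borel sets $S_i$ of contexts with label $p_i$. Put $w_0=0$. At step $i$, let $p_i=w_{i-1}+1$ and $S_{<i}=S_1\cup\dots\cup S_{i-1}$. The labels $p_i$ increase, so $S_{<i}$ contains no context with label $p_i$.

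Call the trajectory of $f$ under $r_{S_{<i}}$ the \emph{reference trajectory}. For $p(w)=p_i$, let $F_w$ be the fraction of the runs of $W_w$ during which this trajectory plays some action other than $1$. Each such run costs at least $1/2$. Hence, on the reference trajectory,
\[
\E[F_w]\le2^{p_i+1-w}\,\E[\Reg_{2^{w+1}}]\longrightarrow0 .
\]
Choose $w_i$ with $p(w_i)=p_i$ and $\E[F_{w_i}]\le1/8$. Let $S_i$ consist of the contexts $(p_i,z)$ that satisfy both of the following conditions.
\begin{enumerate}
\item The first digit of the coordinate $z_{w_i}$ is $1$.
\item When $f$ is run with rewards $r_{S_{<i}}$ on the sequence $H_{w_i}(z)$ followed by $2^{p_i}$ copies of $(p_i,z)$, it plays action $1$ on all these copies.
\end{enumerate}
This set is Borel. Let $S=\bigcup_iS_i$.

Let $\mathcal E_i$ be the event that the first digit of $\theta_{w_i}$ is $0$, which has probability $1/2$. We claim that on $\mathcal E_i$, the trajectory under $r_S$ coincides with the $i$th reference trajectory until the end of $W_{w_i}$. The sets $S_l$ with $l>i$ are not visited by then, because their labels exceed $w_i$. By (P2), the set $S_i$ is not visited before $W_{w_i}$. Within $W_{w_i}$, we proceed by induction over the runs. If the context of a run is outside $S_i$, the two reward functions agree on it. If it is in $S_i$, then by (P1) the reference trajectory plays only action $1$ during the run, and this action earns $1/2$ under both reward functions. This proves the claim.

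Exactly half of the runs of $W_{w_i}$ satisfy condition 1. By (P1), a fraction at least $1/2-F_{w_i}$ of the runs have their context in $S_i$. On $\mathcal E_i$, each round of these runs earns $1/2$ under $r_S$, whereas action $2$ would earn $1$. Under $r_S$ we thus have
\[
\E[\Reg_{2^{w_i+1}}]\ge\frac{2^{w_i}}2\,\E\Big[\one_{\mathcal E_i}\Big(\frac12-F_{w_i}\Big)\Big]\ge\frac{2^{w_i}}{16}
\]
for every $i$. This is the desired contradiction.
\end{proof}

\subsection{Deterministic learning under a known $\Cc_1$ process}

The rule below groups windows by their cell frequencies and learns the rewards of each group from a fixed subsample. The minimax fit across groups follows the idea of the self-adaptive rule of \cite{hanneke}.

\begin{proof}[Proof of Theorem~\ref{thm:c1}]
The rule works in stages. Stage $m$ consists of the windows with $w_m\le w<w_{m+1}$, where $w_1=1$. The \emph{$m$-type} of a window is the vector $\tau=(\tau(c))_{c\in\Pc_m}$ obtained by rounding each $\phi_w(\one_c)$ down to a multiple of $m^{-2}$. The total rounding error is at most $1/m$, and the number $M_m$ of possible types is finite.

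Let $q=mK$, and take $L_m$ from Proposition~\ref{prop:uniform} with $\epsilon=2^{-m}/(KM_m)$. Using the law of $\Xb$, choose $w_{m+1}>w_m$ so that the following has probability at least $1-2^{-m}$:
\begin{equation}\label{eq:types}
\text{every $m$-type that occurs after stage $m$ occurs at least $L_m$ times in stage $m$.}
\end{equation}
This is possible because each of the finitely many types either occurs infinitely often or has a last occurrence, if it occurs at all.

Call a type \emph{frequent} if it occurs at least $L_m$ times in stage $m$. Let $I_\tau$ index its first $L_m$ occurrences in the stage, and put $I_\tau=\emptyset$ for the other types. Let $\Delta_\tau$ be the quantity in Proposition~\ref{prop:uniform} with $I=I_\tau$. Shifting all residues by $a$ preserves their law, so we can fix deterministic residues $\sigma=(\sigma_w)$ for this stage such that
\begin{equation}\label{eq:sigma}
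\sum_\tau\sum_{a=1}^K\sup_F\E|\Delta_\tau(\sigma+a,F)|\le2^{-m}.
\end{equation}

In a window $W_w$ of stage $m$, the rule plays action $a$ at the times $t\equiv\sigma_w+a\pmod q$. At the end of the stage, for each frequent type $\tau$ and cell $c\in\Pc_m$, it computes the vector $\hat y_\tau(c)$ with coordinates
\[
\hat y_\tau(c)_a=\frac1{L_m}\sum_{w\in I_\tau}\frac q{2^w}\sum_{t\in W_w,\ t\equiv\sigma_w+a}r_t\one_c(X_t).
\]
It then takes $\hat g_m$ to be the first minimizer of
\[
\Lambda_m(g)=\max_{\tau\text{ frequent}}\ \sum_{c\in\Pc_m}\|\hat y_\tau(c)-\tau(c)g(c)\|
\]
among the $\Pc_m$-measurable functions with values in $\{0,1/m,\dots,1\}^K$. An empty maximum is $0$. At all remaining times of stage $m+1$, the rule plays the first maximizer of $\hat g_m(X_t)$. This rule is deterministic, and it explores on a vanishing fraction of each window.

Let $y_\tau(c)=L_m^{-1}\sum_{w\in I_\tau}\phi_w(\bar r\one_c)$. We claim that, almost surely,
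\begin{equation}\label{eq:yhat}
\max_{\tau\text{ frequent}}\ \sum_{c\in\Pc_m}\|\hat y_\tau(c)-y_\tau(c)\|\longrightarrow0\qquad(m\to\infty).
\end{equation}
Consider first the noise $q2^{-w}\sum_{t\equiv\sigma_w+a}(r_t-\bar r(a,X_t))\one_c(X_t)$ of a single window. The sum of its absolute values over $a$ and $c$ has mean at most $(mK)^22^{-w/2}$. As $m\le w$, this is summable in $w$, so the noise is negligible almost surely. Once $r_t$ is replaced by its mean, the left side of \eqref{eq:yhat} has expectation at most $m2^{-m}$, by \eqref{eq:sigma} applied to $F=\bar r(a,\cdot)\one_c$. This proves \eqref{eq:yhat}.

Fix an outcome for which Lemma~\ref{lem:approx} and \eqref{eq:yhat} hold, and for which \eqref{eq:types} holds for all large $m$. Given $\epsilon>0$, take a step function $g$ with $\limsup_w\phi_w(\|\bar r-g\|)\le\epsilon$. Then $\Lambda_m(g)\le\epsilon+o(1)$, and rounding $g$ shows that $\Lambda_m(\hat g_m)\le\epsilon+o(1)$. Hence, uniformly over frequent types,
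\[
\sum_c\tau(c)\|\hat g_m(c)-g(c)\|\le2\epsilon+o(1).
\]
By \eqref{eq:types}, each window of stage $m+1$ has a frequent $m$-type, and so satisfies $\phi_w(\|\hat g_m-\bar r\|)\le3\epsilon+o(1)$. Its regret is at most $(6\epsilon+o(1))2^w$. Since $\epsilon$ is arbitrary, the rule is consistent.
\end{proof}

\section{Unbounded randomness}\label{sec:unbounded}

We now prove Theorem~\ref{thm:upper}. Fix $\Xb\in\Cc_2$ and a reward mechanism; the rule will depend on neither. In this section, visits to a context are counted within the current window $W_w$. We write $n=2^w$ and often omit the dependence on $w$. Asymptotic statements hold almost surely as $w\to\infty$.

The rule uses the first visit to a context $x$ to form a prediction $\hat u(x)$ of $\bar r(x)$. It reserves the next $3K$ visits for occasional tests of these predictions. The tests determine how long $\hat u(x)$ is trusted before the rule personalizes. The scheduled windows will be chosen at the end, and the analysis is valid for any choice.

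\subsection{Prediction}

We use one controller, with all permits always on. Let $\ell=Kw^2$. In each segment of $W_w$ and each cell of $\Pc_w$, group the first visits, in order of arrival, into \emph{blocks} of size $\ell$. The last block may be incomplete. The window contains at most
\[
N_w=\lceil n/\ell\rceil+w(w+1)
\]
blocks, and $\ell N_w\sim n$. To \emph{probe} a block is to play the actions $1,\dots,K$ cyclically on its rounds. For a complete block $\beta$, let $u_\beta\in[0,1]^K$ be the vector of average rewards that probing yields. It is defined through the potential rewards, whether or not the block is probed.

In a segment of level $k$, the blocks numbered $1,k+1,2k+1,\dots$ in each cell are \emph{reference blocks}, and are always probed. Every other block $\beta$ is an item of the controller, and is probed if it is inspected. It opens at its first round and closes when it is complete. Its value is $\|u_\beta-u_{\beta'}\|$, where $\beta'$ is the latest reference block in the same cell. We set $\hat u(x)=u_{\beta'}$ for the contexts $x$ of $\beta$, and $\hat u(x)=0$ for those of reference blocks. This stream is oblivious, with $\Xb$ and the potential rewards at first visits as background variables.

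\begin{lemma}\label{lem:predict}
The probed blocks of $W_w$ contain $o(n)$ rounds, and
\[
\sum_{x\in D_w}\|\hat u(x)-\bar r(x)\|=o(n).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx}, there are $\Pc_w$-measurable functions $g_w$, depending on the outcome, with $\sum_{x\in D_w}\|\bar r(x)-g_w(x)\|=o(n)$. Given $\Xb$, a complete block is determined by its first round, so there are at most $n$ possible blocks. By Hoeffding's inequality, except with probability $2Kn\exp(-2w^{3/2})$, each of them has $u_\beta$ within $w^{-1/4}$ of its conditional mean. These probabilities are summable. Writing $g_w(\beta)$ for the value of $g_w$ on the cell of $\beta$, we obtain for large $w$
\begin{equation}\label{eq:blocks}
\ell\sum_{\beta\text{ complete}}\|u_\beta-g_w(\beta)\|\le w^{-1/4}n+K\sum_{x\in D_w}\|\bar r(x)-g_w(x)\|=o(n).
\end{equation}

At level $k$, each reference block serves fewer than $k$ items. By the triangle inequality, the mass of such a segment is at most $k\sum_\beta\|u_\beta-g_w(\beta)\|$, which is $o(N_w)$ for fixed $k$. There are thus finitely many descents from each level. By Lemma~\ref{lem:controller}, $\kappa_w\to\infty$ and $o(N_w)$ items are inspected. The reference blocks and incomplete blocks number at most $N_w/\kappa_w+2w(w+1)=o(N_w)$. This proves the first claim, and shows that these blocks contribute $o(n)$ to the error.

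By Lemma~\ref{lem:controller} again, for large $w$ a segment of level $k$ has mass at most $k^{-6}N_w+1$. Since the levels in a window are distinct, their total mass is at most $N_w\sum_{k\ge\kappa_w}k^{-6}+w+1=o(N_w)$. For $x$ in a complete block $\beta$ that is not a reference block,
\[
\|\hat u(x)-\bar r(x)\|\le\|u_{\beta'}-u_\beta\|+\|u_\beta-g_w(\beta)\|+\|g_w(x)-\bar r(x)\|.
\]
Summed over $x$, the first term gives $\ell$ times the total mass, the second is bounded by \eqref{eq:blocks}, and the third gives $o(n)$.
\end{proof}

\subsection{Testing the predictions}

Lemma~\ref{lem:predict} provides no rate, so it does not tell the learner for how many visits a prediction can be used. We obtain this information by running the following procedure separately for each action $a$, with separate bits. Write $\hat u_x$ for the $a$th coordinate of $\hat u(x)$, and put $d_x=\bar r(a,x)-\hat u_x$. Let $Y_x,Y'_x,Y''_x$ be the potential rewards of action $a$ at visits $3a-1$, $3a$ and $3a+1$ to $x$, when these visits occur.

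\paragraph{The pair test.}
This test holds a mask $\xi$ whose order and level are both equal to some number $i$, initially $1$. In each window, number the contexts in the order of their $(3a-1)$th visits, and let $l(x)$ be the number of $x$. If $\xi_{l(x)}=1$, the learner inspects the pair $(Y_x,Y'_x)$ by playing $a$ at both visits. Summing over the pairs of the current window that are complete at time $t$, define
\[
\hat V(t)=\frac1{\rho_i}\sum_x\xi_{l(x)}(Y_x-\hat u_x)(Y'_x-\hat u_x),\qquad V(t)=\sum_xd_x^2 .
\]
Each inspected pair with $Y_x\ne Y'_x$ also produces the bit $\one[Y_x>Y'_x]$. At the start of $W_w$, the mask is updated as follows.
\begin{itemize}
\item If $W_w$ is scheduled, a new mask of order $s(w)+1$ is made from fresh bits of $U$.
\item Otherwise, if $W_{w-1}$ produced at least $(w+1)^{27}$ bits, a new mask of order $w+1$ is made from them.
\item In the remaining case the mask is kept.
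\end{itemize}
The windows in which a mask is held form its \emph{lifetime}. Each order is used at most twice, and the order in $W_w$ satisfies $s(w)+1\le i\le w+1$.

\paragraph{The controller for action $a$.}
Its items are the $(3a+1)$th visits, and $N_w=n$. The item of $x$ opens and closes in the same round, has value $(Y''_x-\hat u_x)^2$, and is inspected by playing $a$. Permit $k$ is on at time $t$ if
\[
\hat V(t)\ge k^{-6}n/2 .
\]
Neither the predictions nor the pair test depend on this controller, so its stream is oblivious. Its level never exceeds the current order $i$ of the pair test, and does not rise after the start of a lifetime. Let $k_a(x)$ be its level during the $(3a+1)$th visit to $x$.

\medskip
Conditionally on $\Xb$ and on the variables used for prediction, all the rewards $Y_x,Y'_x,Y''_x$ are independent. The variables
\begin{equation}\label{eq:three}
(Y_x-\hat u_x)(Y'_x-\hat u_x),\qquad\one[Y_x\ne Y'_x],\qquad(Y''_x-\hat u_x)^2
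\end{equation}
have conditional means $d_x^2$, $\pi_x$ and $d_x^2+v_x$, where $\pi_x$ is the conditional probability that $Y_x\ne Y'_x$ and $v_x$ is the conditional variance of $Y_x$. Note that $v_x\le\pi_x$. By Kolmogorov's inequality and the Borel--Cantelli lemma, for all large $w$, every partial sum in time order of each sequence in \eqref{eq:three} is within $n^{2/3}$ of its conditional mean. We use this fact repeatedly.

We say that a window is
\begin{itemize}
\item \emph{accurate} if $|\hat V(t)-V(t)|\le2i^{-7}n$ at all of its times $t$;
\item \emph{$m$-noisy} if at least $n/m$ of its complete pairs, inspected or not, have $Y_x\ne Y'_x$;
\item \emph{$k$-heavy} if the sum of $d_x^2$ over contexts with at least $3a+1$ visits is at least $4k^{-5}n$.
\end{itemize}
Many windows may be inaccurate, but the next lemma shows that the ones we need are accurate.

\begin{lemma}\label{lem:pair}
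The following hold almost surely.
\begin{enumerate}
\item For each $m$, all but finitely many $m$-noisy windows are accurate.
\item For all but finitely many masks, and every $k$ not exceeding the order of the mask, the first $k$-heavy window of its lifetime, if any, is accurate.
\item The pair test inspects $o(n)$ pairs in $W_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by $\Xb$, the variables used for prediction, and all the unordered pairs $\{Y_x,Y'_x\}$. The first two sequences in \eqref{eq:three} are $\mathcal G$-measurable, and so are the properties of being noisy or heavy. Given $\mathcal G$, the bits $\one[Y_x>Y'_x]$ of the unequal pairs are independent and fair, by exchangeability. Which pairs are inspected in a window, and whether the mask is replaced afterwards, are determined by $\mathcal G$ and the masks held so far. These masks do not involve the bits of that window. It follows that, given $\mathcal G$ and the earlier masks, each new mask has a fixed first window, a fixed order $i$, and the correct law.

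Under this conditioning, consider for each $m\le i$ the first $m$-noisy window and the first $m$-heavy window from the start of the lifetime onwards. These are at most $2i$ fixed windows. For large $i$, each has $n\ge2^{i-1}\ge i^{26}$. Apply Lemma~\ref{lem:mask} to the first sequence in \eqref{eq:three} in each of these windows, and also to the second sequence in the noisy ones. The total failure probability is at most $384i^{-2}$. Since each order is used at most twice, almost surely only finitely many masks fail. For all other masks of large order, those of the listed windows that lie in the lifetime are accurate, because $n^{2/3}\le i^{-7}n$ for large $w$. This proves the second claim.

For such a mask and $m\le i$, the first $m$-noisy window $W_w$ of the lifetime produces at least
\[
\rho_i\Big(\frac1m-i^{-7}\Big)n\ge\frac{2^w}{4(w+1)^2}
\]
bits. For large $w$ this exceeds $(w+2)^{27}$, so the lifetime ends with that window. Every sufficiently late $m$-noisy window is therefore the first one of its lifetime, which proves the first claim.

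By the second part of Lemma~\ref{lem:mask} and the Borel--Cantelli lemma, at most $2n/i+i^{26}=o(n)$ pairs are inspected for large $w$.
\end{proof}

\begin{lemma}\label{lem:level}
The level of the controller for action $a$ tends to infinity, and it inspects $o(n)$ items in $W_w$. Moreover, for all large $w$ and all $k\ge1$,
\begin{equation}\label{eq:certificate}
\sum_{x:\,k_a(x)\ge k}d_x^2<4k^{-5}n .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge2$ and let $\tau=\rho_kk^{-6}/2$. If the level descends from $k$ in $W_w$, then $\sum_x(Y''_x-\hat u_x)^2\ge\tau n$. By Lemma~\ref{lem:predict}, $\sum_xd_x^2=o(n)$. Concentration and $v_x\le\pi_x$ then show that at least $(\tau-o(1))n$ pairs are unequal. For large $w$ the window is thus $\lceil2/\tau\rceil$-noisy, and hence accurate by Lemma~\ref{lem:pair}. But then $\hat V(t)\le\sum_xd_x^2+2i^{-7}n=o(n)$ throughout the window, so permit $k$ is never on. There are therefore only finitely many descents from $k$, and Lemma~\ref{lem:controller} gives the first two claims.

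We next prove \eqref{eq:certificate} for a late accurate window. Consider a segment of level $h$, where $2\le h\le i\le w+1$. Suppose that the sum of $d_x^2$ over its items reaches $2h^{-6}n$ at time $t$. Its mass is then at least $2h^{-6}n-2n^{2/3}\ge h^{-6}n$. The pairs of these contexts are already complete, so
\[
\hat V(t)\ge V(t)-2i^{-7}n\ge(2h^{-6}-2i^{-7})n\ge h^{-6}n,
\]
and permit $h$ is on. By Lemma~\ref{lem:controller}, the segment ends at time $t$. In all cases, the sum of $d_x^2$ over the segment is at most $2h^{-6}n+1\le3h^{-6}n$. The levels of the segments are distinct and $3\sum_{h\ge k}h^{-6}<4k^{-5}$, so \eqref{eq:certificate} holds in this window.

Finally, let $W_w$ be any late window. Its lifetime also starts late, because each scheduled window starts a new one. The bound \eqref{eq:certificate} is trivial if $k>i$ or if $W_w$ is not $k$-heavy. Otherwise, let $W_{w'}$, $w'\le w$, be the first $k$-heavy window of the lifetime. By Lemma~\ref{lem:pair} it is accurate, so it satisfies \eqref{eq:certificate}. As it is $k$-heavy, one of its items must have been handled at a level below $k$. The level stays below $k$ for the rest of the lifetime. Hence either $w=w'$, or the sum in \eqref{eq:certificate} is empty.
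\end{proof}

\subsection{The learning rule}

Put $k(x)=\min_ak_a(x)$ for a context with at least $3K+1$ visits in the window, and $k(x)=0$ for the other contexts. At the $v$th visit to $x$ in $W_w$, the rule acts as follows.
\begin{enumerate}
\item If $v=1$ and the block of $x$ is probed, it plays the action prescribed by the probe.
\item If $v\in\{3a-1,3a,3a+1\}$ and the corresponding pair or item is inspected, it plays $a$.
\item In all other cases with $v\le3K+1+k(x)$, it plays the first maximizer of $\hat u(x)$.
\item If $v>3K+1+k(x)$, it follows a copy of UCB1 that is used only for these visits to $x$ in $W_w$.
\end{enumerate}
The value of $k(x)$ matters only after visit $3K+1$, when it is known.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first choose the scheduled windows. The rule has $K+1$ controllers and $K$ pair tests. By the end of $W_w$, each of them has drawn from $U$ at most one mask of each order $j\le2s(w)+1$, and no other mask. Reserve disjoint bits for all possible masks, in increasing order of $j$. The rule then reads only the first $B(s(w))$ bits by the end of $W_w$, where
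\[
B(s)=(2K+1)\sum_{j=2}^{2s+1}j^{27},\qquad B(0)=0 .
\]
As $b$ is unbounded, we can take the $s$th scheduled window $W_w$ so late that $b(2^w)\ge B(s)$. The rule then has budget $b$.

It remains to bound the regret in $W_w$. Cases 1 and 2 account for $o(n)$ rounds, by Lemmas~\ref{lem:predict}, \ref{lem:pair} and~\ref{lem:level}. Let $\kappa$ be the lowest level in $W_w$ of the $K$ controllers attached to the actions, so that $\kappa\to\infty$.

A round in case 3 costs at most $2\|\hat u(x)-\bar r(x)\|$. By Lemma~\ref{lem:predict}, the rounds with $v\le3K+1$ cost $o(n)$ in total. For the others, \eqref{eq:certificate} and the Cauchy--Schwarz inequality give
\[
\sum_{x\in D_w}k(x)\|\hat u(x)-\bar r(x)\|\le\sum_{a=1}^K\sum_{k\ge\kappa}k\sqrt{n\cdot4k^{-5}n}=2Kn\sum_{k\ge\kappa}k^{-3/2}=o(n).
\]

For case 4, condition on $\Xb$, on $U$, and on the potential rewards at the first $3K+1$ visits to each context in each window. This fixes the rounds that belong to case 4, and leaves their rewards independent with their original laws. A context that reaches case 4 has $n_x\ge\kappa$ visits in the window. The sum of $n_x^{2/3}$ over such contexts is thus at most $\kappa^{-1/3}n$. By Lemma~\ref{lem:ucb} and the Borel--Cantelli lemma, these rounds also cost $o(n)$.
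\end{proof}

\section{Randomness and regret}\label{sec:tradeoff}

When the process is unknown, it can be chosen to defeat all values of the bits at once, provided that together they explore on a vanishing fraction of the rounds.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Lower bound.} Given contexts $X_1,\dots,X_{t-1}$, let $E_t$ be the set of points $x$ with the following property: for some value of the first $b(t)$ bits, the rule, run on $X_1,\dots,X_{t-1},x$ with rewards $r_\emptyset$, plays an action other than $1$ at time $t$. Let $Q_T=\sum_{t\le T}\one[X_t\in E_t]$.

Suppose that $b$ is bounded, or that the series in the theorem converges. We claim that $Q_T=o(T)$ almost surely for i.i.d.\ contexts with law $\mu$. In the first case, this follows from consistency for each of the finitely many values of the bits. In the second case, $\E[Q_T]\le2^{b(T)+1}R(T)$, so $\sum_w2^{-w}Q_{2^w}$ is almost surely finite.

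Let $Z_t$ and $V_{t,l}$, for $t,l\ge1$, be independent with law $\mu$. Define a process recursively. If $Z_t\notin E_t$, put $X_t=Z_t$. Otherwise, let $X_t$ be the first of $V_{t,1},V_{t,2},\dots$ that lies in $E_t$. Such a point exists almost surely, and we put $X_t=Z_t$ if it does not. Given the past, $X_t$ has law $\mu$, so this process is i.i.d.\ and $Q_T=o(T)$ almost surely.

By Fubini's theorem, we can fix values $v_{t,l}$ of the variables $V_{t,l}$ such that, almost surely in $(Z_t)$, the required points exist and $Q_T=o(T)$. Let $\Xb^v$ be the resulting process. It agrees with the i.i.d.\ process $(Z_t)$ outside a set of times of density zero, and hence belongs to $\Cc_1$.

Take $S=\Xc\setminus\{v_{t,l}:t,l\ge1\}$. Under $\Xb^v$ and $r_\emptyset$, whatever its bits, the rule leaves action $1$ only at contexts outside $S$. At these contexts $r_S$ and $r_\emptyset$ agree, so the rule has the same trajectory under $r_S$. Since $\mu$ is atomless, all the $Z_t$ lie in $S$ almost surely. Thus $\Reg_T/T\to1/2$ under $\Xb^v$ and $r_S$, a contradiction.

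\emph{Upper bound.} Let $m_w=\lfloor(1-\alpha)w\rfloor$ and $d_w=\lfloor\sqrt w\rfloor$. From a stream of fair bits $U'$, let $\sigma_w$ be the integer with binary digits $U'_{d_w+1},\dots,U'_{d_w+m_w}$. In each window with $2^{m_w}\ge K$, play action $a\ge2$ at the times $t\equiv\sigma_w+a\pmod{2^{m_w}}$. Play action $1$ at all other times. As soon as an action other than $1$ earns a positive reward, switch permanently to the rule of Theorem~\ref{thm:upper} with budget $\lfloor\sqrt{\log_2T}\rfloor$, started afresh on a second stream of bits.

Listing the bits of the two streams by their earliest possible time of use gives a budget $(1-\alpha+o(1))\log_2T$. Under $r_\emptyset$ the switch never occurs, and
\[
R(T)\le K\sum_{w\le\log_2T}2^{w-m_w}=O(T^\alpha).
\]

Now fix $\Xb\in\Cc_2$ and a reward mechanism. Every time shift of $\Xb$ is in $\Cc_2$, and there are countably many possible switching times. The rule is therefore almost surely consistent on the event that it switches.

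To treat the other event, condition on $\Xb$ and all potential rewards. Suppose that for some $a\ge2$, the set $G_a=\{t:r_t(a)>0\}$ has positive upper density. Then $G_a$ occupies a fraction at least $c>0$ of infinitely many windows. In each such window with $2^{m_w}\ge K$, the progression assigned to $a$ meets $G_a$ with probability at least $c$. Hence, with probability at least $c$, it meets $G_a$ in infinitely many windows. Since $d_w\to\infty$, this is a tail event of $U'$, so it has probability one and the rule switches.

Consequently, on the event that the rule never switches, every $G_a$ almost surely has density zero. By the law of large numbers for martingales, $\sum_{t\le T}\bar r(a,X_t)=o(T)$ for all $a\ge2$ on this event. The rule plays action $1$ outside a set of density zero, so $\Reg_T=o(T)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ucb} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47 (2002), 235--256.

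\bibitem{exp3} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32 (2002), 48--77.

\bibitem{blanchard} M.~Blanchard. Universal online learning: an optimistically universal learning rule. \emph{Conference on Learning Theory}, 2022.

\bibitem{bhj} M.~Blanchard, S.~Hanneke and P.~Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.

\bibitem{bhj2} M.~Blanchard, S.~Hanneke and P.~Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.

\bibitem{bourgain} J.~Bourgain. Almost sure convergence and bounded entropy. \emph{Israel J. Math.} 63 (1988), 79--97.

\bibitem{blps} S.~Bubeck, Y.~Li, Y.~Peres and M.~Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. arXiv:1904.12233.

\bibitem{dww} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22 (1951), 1--21.

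\bibitem{filmus} Y.~Filmus, S.~Hanneke, I.~Mehalel and S.~Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.07453.

\bibitem{hanneke} S.~Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. \emph{J. Mach. Learn. Res.} 22 (2021), 1--116.

\bibitem{hannekeyang} S.~Hanneke and L.~Yang. Bandit learnability can be undecidable. \emph{Conference on Learning Theory}, PMLR 195 (2023), 5813--5849.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lieberman} G.~J.~Lieberman and H.~Solomon. Multi-level continuous sampling plans. \emph{Ann. Math. Statist.} 26 (1955), 686--704.

\bibitem{robbins} H.~Robbins. Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.} 58 (1952), 527--535.

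\bibitem{vonneumann} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series} 12 (1951), 36--38.

\bibitem{yangzhu} Y.~Yang and D.~Zhu. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{Ann. Statist.} 30 (2002), 100--121.

\end{thebibliography}

\end{document}
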